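# Degree-Product Bounds on the Iteration Complexity of GDMM for MAP Inference of Large Output Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

The Greedy Direction Method of Multiplier (GDMM) solves the MAP LP relaxation with iterations that are designed to stay cheap when the number $k$ of labels is large. We study how the number of iterations depends on $k$ and on the graph. For a connected pairwise model, let $\Pi$ be the product of those degrees in the 2-core that exceed two.

With a fixed penalty, a bounded initial dual gap and a suitable step size, GDMM reaches inverse-polynomial accuracy in $\Pi^k$ iterations, up to polynomial factors. Conversely, suppose the graph has two or more independent cycles and $k$ is at least 24 times the largest core degree. We construct an instance with forbidden label pairs that needs $\Pi^{\gamma k}$ iterations, up to polynomial factors, for any primal solver with polynomially bounded penalty and step size. The exponent $\gamma$ is at least an absolute positive constant. It tends to 1 when all degrees in the product are large and $k$ is much larger still.

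For bounded potentials without forbidden pairs, and in the same range of $k$, the worst-case error bound constant behind the linear rate lies between $\Pi^{\gamma k/2}$ and $\Pi^{k/2}$, again up to polynomial factors.

## 1 Introduction

Huang et al. [1] proposed GDMM for MAP inference with large output domains. The method alternates a greedy pass over the factors with a multiplier update. Their analysis gives a linear rate in terms of a geometric strong convexity constant and an error bound constant $\tau$. Neither constant is estimated in terms of $k$, so the analysis leaves open whether cheap iterations add up to a cheap algorithm.

We show that one graph parameter governs the worst case. Delete vertices of degree one until none remain, and call the result the *core*. Write $\deg v$ for the degree in the core, call $v$ a *branch vertex* if $\deg v\ge3$, and set

$$\Pi=\prod_{v\text{ branch}}\deg v .$$

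A connected graph has $\Pi=1$ exactly when it has at most one cycle. Under the assumptions stated in Section 3, and up to polynomial factors, we prove the following.

- The worst-case number of GDMM iterations at a specified inverse-polynomial accuracy lies between $\Pi^{\gamma k}$ and $\Pi^k$ (Theorems 1 and 2).
- For bounded potentials, the worst-case $\tau$ lies between $\Pi^{\gamma k/2}$ and $\Pi^{k/2}$. The lower bound also limits the actual linear rate, whatever primal solver is used (Theorem 3).
- The smallest positive coordinate of a vertex of the local polytope lies between $\Pi^{-k/2}$ and $\Pi^{-\gamma k/2}$ (Corollary 1).

Thus the rate of [1] cannot be made polynomial in $k$, even for four variables and five factors. For large degrees, the bounds agree in the leading constant of the exponent.

**Related Work.** The closest result is the universality theorem of Průša and Werner [2], which reduces any linear program to a MAP relaxation. We borrow their idea of encoding equations, including repeated doubling, by forbidden label pairs. Their reduction uses three labels and builds a growing graph. Here the graph is prescribed, and the task is to determine how much ill-conditioning it can hold.

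Kharoof, Okay and Ipek [3] list the vertices of the local polytope of a cycle, which gives the cycle case of Lemma 2. Kharoof and Okay [4] characterize vertices for rose and dipole graphs, and bound the number of vertices from below. They use a matrix of merged components like the one in our proof of Lemma 2. Our sharp exponent uses the anti-Hadamard matrices of Alon and Vu [5], which extend a construction of Håstad.

The constant $\tau$ comes from Hong and Luo [6]. Gidel, Pedregosa and Lacoste-Julien [7] point out that the error bound is not available on the whole dual domain, as assumed in [1]. They give a corrected analysis with instance-dependent constants. We therefore define $\tau$ on a level set, and we use no convergence claim from [1]. General upper bounds for first-order LP methods in terms of circuit imbalance appear in [8]. Kang and Yang [9] construct slow regions for splitting methods by perturbing the data of conic programs. To our knowledge, no matching upper and lower exponents were known for MAP relaxations on general prescribed graphs.

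## 2 Problem Setup

Let $G=(\mathcal V,\mathcal F)$ be a connected simple graph with at least one edge, and let $N=|\mathcal V|+|\mathcal F|$. Each variable has labels $0,\dots,k-1$. Each factor $f$ has a set $\mathcal Y_f$ of allowed label pairs. The domains are *full* if all pairs are allowed.

The vector $z$ has $N$ blocks: a distribution $x_v$ on labels for each variable, and a distribution $y_f$ on $\mathcal Y_f$ for each factor. Let $\mathcal M$ be this product of simplices. The vector $Mz$ lists the marginalization errors $M_{vf}y_f-x_v$. The relaxation is

$$d^*=\min\{-\langle\theta,z\rangle:\ z\in\mathcal M,\ Mz=0\},$$

which we assume feasible. With full domains, its feasible set is the *local polytope* $\mathcal P$. Let $1/\chi$ be the smallest positive coordinate of any vertex of $\mathcal P$.

For $\rho>0$ define

$$\mathcal L(z,\mu)=-\langle\theta,z\rangle+\langle\mu,Mz\rangle+\tfrac\rho2\|Mz\|^2,\qquad d(\mu)=\min_{z\in\mathcal M}\mathcal L(z,\mu).$$

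Let $\bar z(\mu)$ be a minimizer, and let $q(\mu)$ be the same minimum without the quadratic term. Then $q\le d\le d^*=\max q$. Write $\Delta_d(\mu)=d^*-d(\mu)$, and let $\Gamma=d^*-q(0)$ be the initial dual gap.

A *multiplier method* chooses $z^{t+1}\in\mathcal M$ by any rule and sets

$$\mu^{t+1}=\mu^t+\eta Mz^{t+1},\qquad \eta>0 .$$

As in [1], progress is measured by

$$\Delta^t=\Delta_p^t+\Delta_d^t,\qquad \Delta_p^t=\mathcal L(z^{t+1},\mu^t)-d(\mu^t),\qquad \Delta_d^t=\Delta_d(\mu^t).$$

The *exact method* takes $z^{t+1}=\bar z(\mu^t)$ and $\eta=\rho$.

We analyze *GDMM* in the following form. It starts from $\mu^0=0$ and a maximizer $z^0$ of $\langle\theta,z\rangle$ over $\mathcal M$. Each primal step visits the blocks in turn. The active set of block $b$ consists of its support and one coordinate with the smallest partial derivative. The block moves by the vector $p_b$ that minimizes

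$$\langle\nabla_b\mathcal L,p_b\rangle+\tfrac Q2\|p_b\|^2,\qquad Q=\rho\|M\|^2,$$

subject to $z_b+p_b$ being a distribution on the active set.

Finally, $\tau$ is the least constant such that $\Delta_d(\mu)\le\tau\|M\bar z(\mu)\|^2$ whenever $\Delta_d(\mu)\le1$.

## 3 Convergence Analysis

**Theorem 1 (Upper Bound).** *On every feasible instance, GDMM with $\eta\le\rho/8$ satisfies*

$$\frac1T\sum_{t=1}^T\Delta^t\le\frac{Nk^3\Gamma^2\,\Pi^k+\rho^2N}{\eta T}+64N^3k\,\eta .$$

Let $D_{\min}$ and $D_{\max}$ be the smallest and largest degrees of branch vertices. All lower bounds assume

$$\Pi>1,\qquad k\ge24D_{\max}.\tag{A}$$

They involve a number $\gamma=\gamma(G,k)$, defined in (3) below. It is at least an absolute positive constant. It tends to 1, uniformly in $G$, as $D_{\min}\to\infty$ and $k/D_{\max}\to\infty$.

**Theorem 2 (Lower Bound).** *Assume (A). There is an instance on $G$ with forbidden pairs, potentials in $\{-1,0,3\}$, $\Gamma=3$ and an integral optimum, on which every multiplier method with $\mu^0=0$ has*

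$$\Delta_d^t\ge\frac1{6k^5\sqrt N}\qquad\text{whenever}\qquad\rho+\eta t\le\frac{\Pi^{\gamma k}}{100\sqrt N}.$$

*For GDMM, the same holds with full domains if the forbidden pairs receive a sufficiently negative finite potential.*

To compare the two theorems, take $\rho=1$, $\epsilon=1/(12k^5\sqrt N)$ and $\eta=\epsilon/(128N^3k)$. Among instances with $\Gamma\le3$, the worst-case time to reach $\Delta^t\le\epsilon$ is then between $\Pi^{\gamma k}$ and $\Pi^k$, up to factors polynomial in $N$ and $k$.

The next theorem needs neither forbidden pairs nor large potentials.

**Theorem 3 (Linear Rate).** *Consider instances with full domains.*

*(a) If $\|\theta\|_\infty\le1$, then*

$$\tau\le2\rho+12N^2k^4\,\Pi^{k/2}.$$

*If also $\Delta^0\le1$, the exact method satisfies $\Delta^{t+1}\le(1-\frac\rho{2\tau})\Delta^t$.*

*(b) Assume (A). There are potentials in $\{-1,0\}$, a labeling $z^0$, and a multiplier $\mu^0$ of norm $1/32$ with the following property. Every multiplier method with $\eta\le\rho$ and $\mathcal L(z^1,\mu^0)\le\mathcal L(z^0,\mu^0)$ has $0<\Delta^0\le1$ and*

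$$\sum_{t\ge0}\frac{\Delta^t}{\Delta^0}\ge\frac{\Pi^{\gamma k/2}}{2^{21}\eta(1+\rho N)}.$$

*This instance has $\tau\ge2^{-22}\,\Pi^{\gamma k/2}/(1+\rho N)$.*

A guarantee $\Delta^t\le C(1-\omega)^t\Delta^0$ bounds the sum in (b) by $C/\omega$. So for polynomially bounded $\rho$, no such guarantee can have both $C$ and $1/\omega$ polynomial in $k$. Starting from $\mu^0$ is equivalent to starting from zero with potentials $\theta-M^T\mu^0$, whose entries have magnitude at most $1+\sqrt N/32$.

**Corollary 1.** *Always $\chi\le k\,\Pi^{k/2}$. Under (A), $\chi\ge\Pi^{\gamma k/2}/(4\sqrt{2kN})$.*

These results have three limits. They concern the gap $\Delta^t$ of [1], not the time at which a rounding rule first finds an optimal labeling. The matching linear rate in Theorem 3(a) is proved for the exact method only. For small degrees, the exponent is determined only up to an absolute constant factor.

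## 4 Proof Roadmap

The upper bounds rest on an estimate of the distance from a multiplier to the set $\mathcal D^*$ of maximizers of $q$. The lower bounds rest on a direction that changes the objective substantially but barely changes $Mz$. We begin with standard identities; compare Lemma 3 of [1].

**Lemma 1 (Residuals).** *Let $\bar z=\bar z(\mu)$ and $\nu=\mu+\rho M\bar z$. Then $\bar z$ minimizes $\langle M^T\nu-\theta,\cdot\rangle$ over $\mathcal M$, and*

$$\mathcal L(z,\mu)-d(\mu)=\langle M^T\nu-\theta,z-\bar z\rangle+\tfrac\rho2\|Mz-M\bar z\|^2,\tag{1}$$

$$q(\nu)=d(\mu)+\tfrac\rho2\|M\bar z\|^2.\tag{2}$$

*Moreover $\rho\|M\bar z\|^2\le2\Delta_d(\mu)$ and $\rho\|Mz^{t+1}\|^2\le4\Delta^t$, and the set of maximizers of $d$ is $\mathcal D^*$.*

The next three lemmas give the upper bounds.

**Lemma 2 (Vertex Size).** $\chi\le k\,\Pi^{k/2}$.

**Lemma 3 (Dual Error Bound).** *For every feasible instance and every $\mu$,*

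$$\operatorname{dist}(\mu,\mathcal D^*)\le\sqrt{2kN}\,\chi\,(d^*-q(\mu)).$$

*If the domains are full, $\|\theta\|_\infty\le1$ and $d^*-q(\mu)\le1$, then also $\operatorname{dist}(\mu,\mathcal D^*)\le3Nk^2\sqrt{2kN}$.*

**Lemma 4 (Primal Progress).** *For every $\beta\in[0,1]$, a GDMM pass satisfies*

$$\mathcal L(z^{t+1},\mu^t)-\mathcal L(z^t,\mu^t)\le-\tfrac\beta2\big(\mathcal L(z^t,\mu^t)-d(\mu^t)\big)+N^2Q\beta^2 .$$

For the lower bounds, each branch vertex holds a chain of small linear systems, each of which amplifies a deviation.

**Lemma 5 (Amplifiers).** *For every integer $D\ge3$ there is a system of $r_D$ equations in $r_D+1$ unknowns, with $3\le r_D\le D$. Each equation says that a nonempty set of unknowns sums to a parameter $H$. There are two distinguished unknowns, the input $a$ and the output $a'$, and a number $g_D\ge2$, such that:*

1. *Every solution has $|a-H/3|=g_D\,|a'-H/3|$.*
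2. *For $H>0$, some solution has $a=a'=H/3$ and all unknowns in $[H/(3D),H]$.*
3. *For $H=0$, some solution has $a=1$ and all unknowns in $[-1,1]$.*
4. *The input occurs in exactly one equation. Given $D$ slots and any slots $\alpha,\beta$ among them, possibly equal, the equations can be placed in distinct slots so that $a$ does not occur in $\alpha$ and $a'$ does not occur in $\beta$.*

*As $D\to\infty$, we have $r_D\to\infty$ and $\varphi_D:=\dfrac{2\log g_D}{r_D\log D}\to1$.*

Taking minima over branch vertices, put

$$r=\min_v r_{\deg v},\qquad\gamma=\Big(\frac r{r+3}-\frac{6D_{\max}}k\Big)\min_v\varphi_{\deg v}.\tag{3}$$

Under (A), $\gamma\ge\frac14\inf_D\varphi_D>0$. The limit claimed in Section 3 follows from Lemma 5.

Let $\mathcal T$ be the space of vectors on the allowed coordinates whose blocks each sum to zero.

**Lemma 6 (Hard Instance).** *Assume (A). There are an instance on $G$ and a number $0<\delta\le\Pi^{-\gamma k/2}$ such that:*

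1. *The only nonzero potentials are a $3$ and a $-1$ at one variable. The all-zero labeling is feasible.*
2. *Some feasible $z^\circ$ has all allowed coordinates at least $k^{-4}$.*
3. *Some $\lambda\in M\mathcal T$ satisfies $\langle\theta,z\rangle=\langle\lambda,Mz\rangle$ for all $z\in\mathcal M$.*
4. *Some $u\in\mathcal T$ has $\langle\theta,u\rangle=3$, $\|u\|\le6k\sqrt N$ and $\|Mu\|\le4\delta$.*

The theorems follow from these lemmas.

**Proof of Theorem 1.** By Lemmas 2 and 3, some $\mu^*\in\mathcal D^*$ has $\|\mu^*\|^2\le2Nk^3\Gamma^2\Pi^k$. Since $q(\mu^*)=d^*$,

$$\mathcal L(z,\mu^*)\ge d^*+\tfrac\rho2\|Mz\|^2\qquad(z\in\mathcal M).\tag{4}$$

Define

$$V_t=\mathcal L(z^{t+1},\mu^t)-d^*+\tfrac1\rho\|\mu^t-\mu^*\|^2 .$$

By (4) and completing the square, $V_t\ge0$. For $t\ge1$, the update $\mu^t=\mu^{t-1}+\eta Mz^t$ gives

$$V_t-V_{t-1}\le\mathcal L(z^{t+1},\mu^t)-\mathcal L(z^t,\mu^t)+\eta\|Mz^t\|^2+\tfrac{2\eta}\rho\langle Mz^t,\mu^t-\mu^*\rangle .$$

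Let $e_t=\mathcal L(z^t,\mu^t)-d(\mu^t)$. Lemma 4 with $\beta=0$ gives $e_t\ge\Delta_p^t$. By (4),

$$\langle Mz^t,\mu^t-\mu^*\rangle=\mathcal L(z^t,\mu^t)-\mathcal L(z^t,\mu^*)\le e_t-\Delta_d^t-\tfrac\rho2\|Mz^t\|^2 .$$

Applying Lemma 4 with $\beta=8\eta/\rho$, we obtain

$$V_t-V_{t-1}\le-\tfrac{2\eta}\rho\Delta^t+\frac{64N^2Q\eta^2}{\rho^2}.$$

Summing bounds the average gap by $\rho V_0/(2\eta T)+32N^2\|M\|^2\eta$.

Now $\|M\|^2\le\|M\|_1\|M\|_\infty\le2Nk$. Also

$$\mathcal L(z^1,0)\le\mathcal L(z^0,0)=q(0)+\tfrac\rho2\|Mz^0\|^2\le d^*+2\rho N.$$

Hence $\rho V_0\le2\rho^2N+\|\mu^*\|^2$, and the bound follows. □

**Proof of Theorem 2.** Take the instance of Lemma 6. By part 3, every feasible point has value zero. So $d^*=0$, $\Gamma=3$, and the all-zero labeling is optimal.

Let $A$ be the restriction of $M$ to $\mathcal T$. Let $\tilde u$ be the orthogonal projection of $u$ onto the eigenspaces of $A^TA$ with eigenvalues at most $(16\delta)^2$. Then $\|u-\tilde u\|\le\|Au\|/(16\delta)\le\frac14$, and

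$$\langle\theta,\tilde u\rangle\ge3-\tfrac{\sqrt{10}}4\ge2,\qquad\|A\tilde u\|\le4\delta,\qquad\|A^TA\tilde u\|\le64\delta^2 .$$

The diameter of $\mathcal M$ is at most $\sqrt{2N}$. So every $z\in\mathcal M$ satisfies

$$|\langle Mz,M\tilde u\rangle|=|\langle z-z^\circ,A^TA\tilde u\rangle|\le91\sqrt N\delta^2 .$$

Therefore $|\langle\mu^t,M\tilde u\rangle|\le91\sqrt N\delta^2\eta t$, however the primal iterates are chosen.

Put $s=1/(6k^5\sqrt N)$ and $R=\Pi^{\gamma k}/(100\sqrt N)$. Since $\|s\tilde u\|\le k^{-4}$, the point $z^\circ+s\tilde u$ lies in $\mathcal M$. If $\rho+\eta t\le R$, then

$$d(\mu^t)\le\mathcal L(z^\circ+s\tilde u,\mu^t)\le-2s+91\sqrt N\delta^2s\,\eta t+8\rho s^2\delta^2\le-s .$$

For the last claim, use full domains and give each formerly forbidden pair the potential $-B$, where $B>4\max\{R,\|\lambda\|_\infty\}$. Then $q(\lambda)$ is still zero, so $d^*=0$ and $\Gamma=3$. While $\rho+\eta t\le R$, we have $\|\mu^t+\rho Mz\|_\infty\le R$ for all $z\in\mathcal M$. A penalized pair therefore never has the smallest partial derivative in its block. GDMM stays on the allowed pairs, and the estimate above applies. □

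**Proof of Theorem 3(a).** Let $\Delta_d(\mu)\le1$, $g=M\bar z(\mu)$ and $\nu=\mu+\rho g$. For any $\mu^*\in\mathcal D^*$,

$$d^*\le\mathcal L(\bar z(\mu),\mu^*)=d(\mu)+\langle g,\mu^*-\mu\rangle .$$

Hence

$$\Delta_d(\mu)\le\|g\|\operatorname{dist}(\nu,\mathcal D^*)+\rho\|g\|^2 .$$

Put $K=k\sqrt{2kN}\,\Pi^{k/2}$ and $K'=3Nk^2\sqrt{2kN}$. By (2), $d^*-q(\nu)\le\Delta_d(\mu)$. Lemmas 2 and 3 thus bound the distance by $\min\{K\Delta_d(\mu),K'\}$.

If $K\|g\|\le\frac12$, we get $\Delta_d(\mu)\le2\rho\|g\|^2$. Otherwise $\|g\|\le2K\|g\|^2$, and $\Delta_d(\mu)\le(2KK'+\rho)\|g\|^2$. This proves the bound on $\tau$.

The exact method has $\Delta_p^t=0$. By (2) and $d\ge q$, each of its steps increases $d$ by at least $\frac\rho2\|g\|^2$, which gives the rate. □

**Proof of Theorem 3(b).** Take the objects of Lemma 6 and pass to full domains. Give the formerly forbidden pairs potential $-1$ and all other coordinates potential $0$. Let $\Phi(z)$ be the total mass on those pairs, and let $\mathcal M_0$ be the face $\Phi=0$. Now

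$$\mathcal L(z,\mu)=\Phi(z)+\langle\mu,Mz\rangle+\tfrac\rho2\|Mz\|^2,\qquad d^*=0 .$$

We use the following observation twice.

($*$) If $\|\nu\|_\infty\le\frac18$, then in the linear function $\Phi(z)+\langle\nu,Mz\rangle$, each penalized pair costs at least $\frac12$ more than each unpenalized pair.

*Initial point.* Parts 3 and 4 of Lemma 6 give $3=\langle\lambda,Mu\rangle\le4\delta\|\lambda\|$. Parts 1 and 3 give $\langle\lambda,Mz\rangle\ge-1$ on $\mathcal M_0$. Set $\mu^0=\lambda/(32\|\lambda\|)$. By ($*$),

$$d(\mu^0)\ge q(\mu^0)\ge-\delta/24.$$

Let $z^0$ be the all-zero labeling. Then $\mathcal L(z^1,\mu^0)\le0$, so $\Delta^0\le2\Delta_d^0\le\delta$.

For any $\mu^*\in\mathcal D^*$, the function $\langle\mu^*,Mz\rangle$ is nonnegative on $\mathcal M_0$ and vanishes at the relative interior point $z^\circ$. It therefore vanishes on all of $\mathcal M_0$. Thus $\mu^*\perp M\mathcal T$, and

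$$\|\mu^0-\mu^*\|^2\ge\|\mu^0\|^2=2^{-10}.\tag{5}$$

In particular $\Delta^0>0$. It remains to show that $S:=\eta\sum_t\Delta^t\ge2^{-21}/(1+\rho N)$. We may assume $S\le2^{-11}$.

*The multipliers stay small.* Write $z=z^{t+1}$. Since $\mathcal L(z,\mu^t)=\Delta_p^t-\Delta_d^t$, Lemma 1 gives

$$-3\Delta^t-\Phi(z)\le\langle\mu^t,Mz\rangle\le\Delta^t.\tag{6}$$

Using $\eta\le\rho$ and Lemma 1 again, we get $\|\mu^{t+1}\|^2\le\|\mu^t\|^2+6\eta\Delta^t$. So $\|\mu^t\|\le\frac1{16}$ for all $t$. As $\Delta^t\to0$, the multipliers have a cluster point $\mu^*\in\mathcal D^*$ of norm at most $\frac1{16}$.

*The penalized mass stays small.* If $\rho\|M\bar z(\mu^t)\|\le\frac1{16}$, then (1) and ($*$) give $\Delta_p^t\ge\Phi(z)/2$. Otherwise Lemma 1 gives $\Delta_d^t\ge1/(512\rho)$, while $\Phi(z)\le N$. In both cases,

$$\Phi(z)\le(2+512\rho N)\Delta^t .$$

*The multipliers approach $\mu^*$ slowly.* Moving the penalized mass of $z$ to unpenalized pairs gives a point of $\mathcal M_0$. This changes $\langle\mu^*,Mz\rangle$ by at most $\Phi(z)/4$, so $\langle\mu^*,Mz\rangle\le\Phi(z)$. With (6),

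$$\langle\mu^t-\mu^*,Mz\rangle\ge-3\Delta^t-2\Phi(z)\ge-2^{10}(1+\rho N)\Delta^t .$$

Consequently

$$\|\mu^{t+1}-\mu^*\|^2\ge\|\mu^t-\mu^*\|^2-2^{11}(1+\rho N)\,\eta\Delta^t .$$

Sum over $t$ and pass to the cluster point. By (5), $2^{-10}\le2^{11}(1+\rho N)S$, as required.

Finally, part (a) shows that the exact method has $\sum_t\Delta^t/\Delta^0\le2\tau/\rho$. This gives the lower bound on $\tau$. □

**Proof of Corollary 1.** The upper bound is Lemma 2. For the instance of Lemma 6, Lemma 3 gives $\mu^*\in\mathcal D^*$ with $\|\mu^*\|\le3\sqrt{2kN}\chi$. The relative interior point $z^\circ$ minimizes $\langle M^T\mu^*-\theta,\cdot\rangle$ over $\mathcal M$, so this functional vanishes on $\mathcal T$. Hence $3=\langle\mu^*,Mu\rangle\le12\delta\sqrt{2kN}\chi$. □

## 5 Proof of Lemmas

When $\Pi>1$, the edges of the core split into *links*. A link is a path between branch vertices, possibly equal, whose interior vertices have degree two. Its two ends are called *darts*, and $\bar\alpha$ denotes the dart opposite to $\alpha$. A branch vertex $v$ has $\deg v$ darts.

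**Proof of Lemma 1.** The gradient of $\mathcal L(\cdot,\mu)$ at $\bar z$ is $M^T\nu-\theta$. So the first claim is the optimality condition, and (1) is the Taylor expansion. Evaluating $q(\nu)$ at its minimizer $\bar z$ gives (2).

From (2) and $q(\nu)\le d^*$ we get $\rho\|M\bar z\|^2\le2\Delta_d(\mu)$. From (1) we get $\rho\|Mz^{t+1}-M\bar z(\mu^t)\|^2\le2\Delta_p^t$. Together they give $\rho\|Mz^{t+1}\|^2\le4\Delta^t$.

If $d(\mu)=d^*$, then $M\bar z=0$, and (2) gives $q(\mu)=d^*$. The converse follows from $q\le d$. □

**Proof of Lemma 2.** Let $z$ be a vertex of $\mathcal P$.

*Removing leaves.* Let $w$ be a leaf with edge $f=vw$. For each label $a$ of $v$, at most one entry $y_f(a,\cdot)$ is positive. Otherwise we could shift mass between two entries in either direction, adjusting $x_w$. So $y_f(a,\pi(a))=x_v(a)$ for some map $\pi$.

This formula extends every point of the local polytope of $G-w$ linearly to a point of $\mathcal P$. Hence the restriction of $z$ to $G-w$ is a vertex. Each positive coordinate removed is at least as large as some positive coordinate of $x_v$. This settles trees, and otherwise lets us assume that $G$ is its own core.

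*Reduction to minors.* Since $G$ is connected, all blocks of a vector in $\ker M$ have the same sum. As $z$ is a vertex, the columns of $M$ in its support therefore have a one-dimensional kernel. By Cramer's rule, $z$ is proportional to an integer vector whose nonzero entries are absolute values of minors of $M$. The normalizing factor is a sum of $k$ entries of this vector. It thus suffices to bound every minor by $\Pi^{k/2}$.

*Bounding minors.* Orient each link consistently. If the core is a cycle, treat it as one link. For each edge, negate the rows belonging to its head.

Each column of a factor or of a degree-two variable now has one $+1$ and one $-1$, both in rows of the same link. Call these *arc columns*. A column of a branch vertex $v$ has $\deg v$ nonzero entries, with at most one $+1$ and one $-1$ in each link.

Consider an arc column in a nonsingular square submatrix. If it has one nonzero entry, delete that row and the column. If it has two, replace those rows by their sum and delete the column. Both operations preserve the absolute determinant. They also preserve the property that every column has at most one $+1$ and one $-1$ in each link, and no other nonzero entries. They never increase the number of nonzero entries in a column.

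When no arc columns remain, each branch vertex $v$ contributes at most $k$ columns, each of norm at most $\sqrt{\deg v}$. Hadamard's inequality gives the bound. □

**Proof of Lemma 3.** Put $e=d^*-q(\mu)$. Obtain $c\ge0$ from $M^T\mu-\theta$ by subtracting from each block its minimum. On $\mathcal M$,

$$\langle c,z\rangle=-\langle\theta,z\rangle+\langle\mu,Mz\rangle-q(\mu),$$

so $\langle c,z\rangle\ge e$ for feasible $z$.

Suppose that a vector $\hat c$ on the full domains satisfies

$$0\le\hat c\le B,\qquad\hat c\le c\text{ on allowed coordinates},\qquad\langle\hat c,z\rangle\ge e\text{ on }\mathcal P.\tag{7}$$

We claim that $\operatorname{dist}(\mu,\mathcal D^*)\le B\sqrt{2kN}$.

Take any $z$ in the full product of simplices. In each $y_f$, move mass between rows, within columns, until the first marginal is correct. This leaves the second marginal unchanged. Then correct the second marginal in the same way. This standard coupling argument gives $z'\in\mathcal P$ with $\|z-z'\|_1\le\|Mz\|_1$. Hence

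$$\langle\hat c,z\rangle+B\|Mz\|_1\ge e.$$

By the minimax theorem, some $\nu$ with $\|\nu\|_\infty\le B$ satisfies $\langle\hat c,z\rangle+\langle\nu,Mz\rangle\ge e$ for all such $z$. Restricting to $\mathcal M$ gives $q(\mu+\nu)\ge q(\mu)+e=d^*$. Since $\nu$ has at most $2kN$ coordinates, the claim follows.

For the first bound, take $B=\chi e$. Set $\hat c=\min\{c,B\}$ on allowed coordinates and $\hat c=B$ on forbidden ones. A vertex of $\mathcal P$ that uses a coordinate with $\hat c=B$ costs at least $B/\chi=e$. Any other vertex is feasible for the instance and has $\langle\hat c,z\rangle=\langle c,z\rangle\ge e$. So (7) holds.

For the second bound, take $\hat c=c$. The uniform point is feasible, and its coordinates are at least $k^{-2}$. Its cost under $c$ is at most $N-d^*+1\le3N$. So (7) holds with $B=3Nk^2$. □

**Proof of Lemma 4.** Write $z=z^t$, $\bar z=\bar z(\mu^t)$ and $p=z^{t+1}-z$. Let $g_b$ be the partial gradient when block $b$ is visited, and put

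$$E_b=-\langle g_b,p_b\rangle-\tfrac Q2\|p_b\|^2,\qquad E=\sum_bE_b .$$

The pass decreases $\mathcal L$ by at least $E$. Strong convexity of the block problems gives $E\ge\frac Q2\|p\|^2$.

Comparing $p_b$ with a move of fraction $\beta$ toward the greedy vertex gives

$$E_b\ge\beta\langle g_b,z_b-\bar z_b\rangle-Q\beta^2 .$$

Also $\|g_b-\nabla_b\mathcal L(z,\mu^t)\|\le Q\|p\|$. Put $e=\mathcal L(z,\mu^t)-d(\mu^t)$. By convexity,

$$E\ge\beta e-\sqrt2NQ\beta\|p\|-NQ\beta^2\ge\beta e-\tfrac Q2\|p\|^2-2N^2Q\beta^2 .$$

Thus $2E\ge\beta e-2N^2Q\beta^2$. □

**Proof of Lemma 5.** We use one system for $D$ below a sufficiently large absolute constant, and another for all larger $D$.

**Case 1: small $D$.** Take $r_D=3$, $g_D=2$ and the equations

$$a+a'+p=H,\qquad a'+p'=H,\qquad p+p'=H .$$

Their solutions are given by $p=a'$, $p'=H-a'$ and $a=H-2a'$. This proves parts 1–3. For part 4, put the first equation outside $\{\alpha,\beta\}$, the third in $\beta$, and the second in any remaining slot.

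**Case 2: large $D$.** Alon and Vu [5] prove that the largest absolute value of an entry of the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$.

Choose the largest $n$ such that $r_D:=n+3\ell+5\le D$, where $\ell=\lceil\log_2n\rceil$. Let $W$ be an extremal matrix of order $n$, and let $g_D=|(W^{-1})_{j_0i_0}|$ be the largest absolute entry of its inverse. Since $n/D\to1$, we have $\varphi_D\to1$.

First create constants. Take four unknowns and require every three of them to sum to $H$. Each then equals $H/3$. Call one of them $b$.

For $j=1,\dots,\ell$, take unknowns $c_j,c_j',c_j''$. Require each pair of them, together with $b,c_1,\dots,c_{j-1}$, to sum to $H$. By induction, the unique solution is

$$c_j=c_j'=c_j''=2^{\ell-j}h,\qquad h:=\tfrac{2H}3\,2^{-\ell}.$$

For $1\le w\le n$, the binary expansion of $2^\ell-w$ gives a sum $C_w$ of distinct unknowns $c_j$ whose value is $2H/3-wh$.

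Let $w_i\ge1$ be the number of ones in row $i$ of $W$. Add unknowns $p_1,\dots,p_n,a,a'$ and the equations

$$\begin{aligned}
(Wp)_i+C_{w_i}+b&=H\qquad(i\ne i_0),\\
(Wp)_{i_0}+C_{w_{i_0}}+a'&=H,\\
p_{j_0}+C_1+a&=H .
\end{aligned}$$

There are now $r_D$ equations and $r_D+1$ unknowns. With $s=p-h\mathbf 1$, the last $n+1$ equations are equivalent to

$$s=-(a'-H/3)\,W^{-1}e_{i_0},\qquad a-H/3=-s_{j_0}.$$

This proves part 1. Taking $s=0$ proves part 2, since $h\ge H/(3n)$. Part 3 holds because $g_D$ is the largest absolute entry of $W^{-1}$. Part 4 holds because $a$ and $a'$ each occur once, in different equations. □

**Proof of Lemma 6.** We write a system of equations on the links, and then turn it into factor domains.

An equation on a link from $v$ to $w$ has the form $x_v(A)=x_w(B)$. Here $A$ and $B$ are nonempty sets of nonzero labels, and $x_v(A)=\sum_{a\in A}x_v(a)$. A system is *admissible* if the sets used at each dart are pairwise disjoint. All labels introduced below are distinct and nonzero.

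Write $r_v=r_{\deg v}$ and $g_v=g_{\deg v}$, and set

$$m=\Big\lfloor\frac k{r+3}\Big\rfloor,\qquad m_v=\Big\lfloor\frac{rm-4D_{\max}}{r_v}\Big\rfloor .$$

Since $3\le r\le r_v\le D_{\max}$, assumption (A) gives

$$m_v\le m-4,\qquad m_vr_v\ge\frac{rk}{r+3}-6D_{\max}\ge\frac k4 .\tag{8}$$

**Step 1: banks of equal masses.** Select three darts at each branch vertex. Give each selected dart $\alpha$ a *bank* $P_\alpha$ of $m$ labels at its vertex, indexed by $\mathbb Z_m$. For every dart $\beta$, choose two different selected darts $\sigma(\beta)$ and $\sigma'(\beta)$ at its vertex, both different from $\beta$.

For each selected dart $\alpha$, use its link to equate $P_\alpha$ with $P_{\sigma(\bar\alpha)}$, label by label. In each cycle of the map $\alpha\mapsto\sigma(\bar\alpha)$, shift the indices of exactly one of these matchings by 1.

Going around such a cycle shows that all labels in each of its banks have equal mass. Every orbit of the map enters a cycle, so the same holds for every bank.

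At a dart $\beta$, these equations use only $P_{\sigma(\beta)}$ and, if $\beta$ is selected, $P_\beta$. The bank $P_{\sigma'(\beta)}$ is still unused there. Hence, on any dart $\alpha$ of a vertex $v$, we may impose up to $m$ *local equations*. Each equates some $x_v(A)$ with a fresh label of $P_{\sigma'(\bar\alpha)}$. All local equations on $\alpha$ have the same right-hand side $H_\alpha$.

**Step 2: a common right-hand side.** Order the darts at each branch vertex cyclically. Give each dart $\alpha$ a *reference label* $h_\alpha$. Equate $h_\alpha$ with $h_{\bar\alpha}$ on their link. Also impose a local equation with $A=\{h_\alpha\}$ on each of the next two darts.

Then consecutive darts at a vertex have the same value $H_\alpha$, which is also the mass of the reference labels there. The links carry this value between vertices. So all $H_\alpha$ and all reference masses equal one number $H$. This step uses two local equations per dart, and it preserves admissibility because $\deg v\ge3$.

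**Step 3: chaining amplifiers.** Consider the multigraph of branch vertices and links. Follow a depth-first walk of a spanning tree until every branch vertex has been reached, and then take one more step along any link. Each vertex $v$ is visited at most $\deg v+1$ times.

Give each visit a new *entry label*. Each visit but the last also has an *exit label*, which is equated with the next entry label on the link traversed. There are three kinds of visit.

*First visit to $v$.* Install $m_v$ copies of the system of Lemma 5 for $D=\deg v$, as local equations. The first input is the entry label, each output is the next input, and the last output is the exit label.

Place the copies on darts in reverse order, using part 4 of Lemma 5. For every copy, let $\alpha$ be the arrival dart, chosen arbitrarily at the start of the walk. For the last copy, let $\beta$ be the departure dart. For each earlier copy, let $\beta$ be the dart holding the input equation of its successor. No label is then used twice at one dart.

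*Later visit, other than the last.* The exit label is the entry label. This is admissible, since the arrival and departure darts of such a visit differ.

*Last visit.* Let $a$ be the entry label. Number three darts so that dart 3 is the arrival dart. Add labels $b,b',e,e'$ and the following local equations, writing labels for their masses:

$$\begin{aligned}
\text{dart 1:}&\quad a+b+b'=H,\\
\text{dart 2:}&\quad b+e=H,\quad a+e'=H,\\
\text{dart 3:}&\quad b'+e=H,\quad b+e'=H .
\end{aligned}$$

They force $a=b=b'=H/3$.

The whole system is admissible. By (8), each dart has at most $2+m_v+2\le m$ local equations. Including label 0, vertex $v$ uses at most

$$1+3m+\deg v+(\deg v+1)+m_vr_v+4\le(r+3)m+6-2D_{\max}\le k$$

labels.

Let $a_0$ be the first entry label. Applying part 1 of Lemma 5 backward along the walk shows that $a_0$ has mass $H/3$ in every solution. Set $\delta=\prod_vg_v^{-m_v}$. By (3) and (8),

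$$\delta^{-2}=\prod_v(\deg v)^{\varphi_{\deg v}\,r_vm_v}\ge\Pi^{\gamma k}.$$

**Step 4: domains and potentials.** Number the equations of each link $1,2,\dots$. By admissibility there are at most $k-1$ of them.

At an end of the link, a label has *class* $j$ if it occurs there in equation $j$. At an interior vertex, label $j$ has class $j$ if equation $j$ exists. All other labels have class 0. Each edge of the link allows exactly the pairs of equal class. An edge outside the core has a single class and allows all pairs.

Every feasible $z$ then satisfies the system, and the all-zero labeling is feasible. Give $a_0$ potential $3$, and give one reference label at the same vertex potential $-1$. This proves part 1, and $\langle\theta,z\rangle=0$ for every feasible $z$.

**Step 5: the point $z^\circ$.** Take $H=1/(2k)$. Give mass $H$ to the bank and reference labels, and mass $H/3$ to the entry labels. Use part 2 of Lemma 5 in each amplifier. At the last visit, put $b=b'=H/3$ and $e=e'=2H/3$. At an interior vertex of a link, give label $j$ the common value of the two sides of equation $j$.

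These masses are at least $1/(6kD_{\max})\ge k^{-2}$, and they sum to at most $\frac12$ at each vertex. At every vertex of $G$, spread the remaining mass equally over the remaining labels.

For an allowed pair $(a,b)$ of an edge $vw$, set $y_{vw}(a,b)$ equal to $x_v(a)x_w(b)$ divided by the mass of their class. The result is feasible and proves part 2.

If $w\in\mathcal T\cap\ker M$, then $z^\circ+\epsilon w$ is feasible for small $\epsilon$, so $\langle\theta,w\rangle=0$. Hence some $\lambda\in M\mathcal T$ has $\langle\theta,\cdot\rangle=\langle\lambda,M\cdot\rangle$ on $\mathcal T$. Applying this to $z-z^\circ$ proves part 3.

**Step 6: the direction $u$.** We now assign signed values, with $H=0$. Give value 0 to the bank and reference labels, and value 1 to $a_0$. Propagate along the walk, using multiples of the solutions in part 3 of Lemma 5. The last entry label receives $\pm\delta$. Give value 0 to $b,b',e,e'$.

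All values lie in $[-1,1]$. Every equation holds except two at the last visit, which fail by $\delta$ each.

At the interior vertices of a link, give label $j$ the sum that equation $j$ takes at one fixed end of the link. Give value 0 to all other nonzero labels in $G$. At each vertex, choose the value of label 0 so that the block sums to zero. This defines $u_v$, with $\|u_v\|_1\le2k$.

For an edge $f=vw$ and one of its classes $A\times B$, fix $a_*\in A$ and $b_*\in B$. On this class define

$$u_f=\sum_{a\in A}u_v(a)\,e_{(a,b_*)}+\sum_{b\in B}u_w(b)\,\big(e_{(a_*,b)}-e_{(a_*,b_*)}\big).$$

Its row sums agree with $u_v$. Its column sums agree with $u_w$, except for an error $u_v(A)-u_w(B)$ at $b_*$. Over all classes, $u_f$ sums to zero and $\|u_f\|_1\le6k$.

Each failed equation causes an error $\delta$ in its own class on one edge, and an error of at most $\delta$ in class 0 of that edge. There are no other errors. Thus $u\in\mathcal T$, $\|Mu\|\le4\delta$, $\|u\|\le6k\sqrt N$ and $\langle\theta,u\rangle=3$. This proves part 4. □

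## 6 Degree products for common graphs

| Graph | $\Pi$ |
|---|---|
| Tree, or connected graph with one cycle | $1$ |
| $K_4$ minus an edge | $9$ |
| $a\times b$ grid, $a,b\ge2$ | $3^{2(a+b-4)}\,4^{(a-2)(b-2)}$ |
| $K_n$, $n\ge4$ | $(n-1)^n$ |
| $K_{n,n}$, $n\ge3$ | $n^{2n}$ |

Table 1: The base of the exponent in Theorems 1–3. In the last two rows, $\gamma\to1$ as $n\to\infty$ and $k/n\to\infty$.

The local polytope of $K_{n,n}$ is the two-party no-signalling polytope with $n$ settings per party and $k$ outcomes. By Corollary 1, the smallest positive probability in any of its vertices is $n^{-(1+o(1))nk}$ in the same limit.
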